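# Forecasting Chaos from Reservoir States: A Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir computer forecasts a time series by applying a trained readout to the state of a fixed recurrent network. Embedding theorems explain its success when the network forgets quickly: $2m+1$ neurons then determine the state of an $m$-dimensional system. They leave open how many neurons a network with long memory needs. We answer this question for linear reservoirs with arbitrary readouts, driven by any smooth invertible system of positive entropy. We define a dimension $\mathcal D$ from the dynamics and the reservoir's spectrum. For almost every observation function, exact forecasting with $n$ neurons is possible if $n>\mathcal D$ and impossible if $n<\mathcal D$. The positive half also holds for each given observation that distinguishes orbits, with almost every choice of weights. If the system has entropy $h$ and all modes forget at rate $\chi$, the critical number of neurons lies between $h/\chi$ and $h/\chi+m$. On surfaces we compute it exactly, and we prove the Kaplan–Yorke formula for the dimension of the reservoir state.

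## 1 Introduction

Recurrent networks with fixed weights can forecast chaotic systems from a single observed coordinate. The usual explanation has two steps. First, the network synchronizes with its input, so that its state becomes a function $f$ of the hidden state of the system. Second, $f$ is invertible, so that a readout can recover the hidden state and advance it (Lu, Hunt, and Ott 2018).

The first step requires only that the network be stable. Proofs of the second require the network to forget faster than nearby orbits separate in backward time, which makes $f$ differentiable. With slower forgetting, $f$ can be nowhere differentiable (Kaplan, Mallet-Paret, and Yorke 1984), and the embedding theorems do not apply.

In this work, we determine when a linear reservoir permits exact forecasting, with no smoothness hypothesis on $f$. The answer depends on the entropy $h$ of the system and the recurrent matrix $A$. For almost every observation, forecasting is necessarily imperfect when
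$$-\log|\det A|<h .$$
Conversely, exact forecasting is possible when the forgetting rates, with the $m$ fastest left out, sum to more than $h$. Both statements follow from one sharp threshold.

### 1.1 Motivation

Slow forgetting is often a design goal. Linear recurrent layers are initialized with eigenvalues near the unit circle to capture long dependencies (Orvieto et al. 2023). In cycle reservoirs, all eigenvalues share one modulus, so lengthening the memory slows every mode at once (Rodan and Tiňo 2011).

Our result gives the cost of this choice in neurons. A chaotic input supplies information at rate $h$, and information that is not forgotten occupies dimensions of the state space. Once it fills them, different hidden states produce the same reservoir state. Neither more data nor a larger readout can then remove the error.

## 2 Background

This section fixes the model and states the results from ergodic theory that we use.

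### 2.1 Reservoir Computing

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $m$, with distance $d\le1$. Let $\phi:M\to M$ be a diffeomorphism preserving a probability measure $\mu$, and let $\omega:M\to\mathbb R$ be a Lipschitz observation. A linear reservoir with $n$ neurons evolves by
$$z_t=Az_{t-1}+W\omega(\phi^tx),\qquad A\in\mathbb R^{n\times n},\quad W\in\mathbb R^n .$$
Write $x_k=\phi^{-k}x$ for the state $k$ steps in the past. If $A$ has spectral radius less than one, then $z_t-f(\phi^tx)\to0$, where
$$f(x)=\sum_{k\ge0}A^kW\,\omega(x_k).\tag{1}$$
The best possible forecasting error is
$$\mathcal E=\min_R\int\big|R(f(x))-\omega(\phi x)\big|^2\,d\mu(x),$$
where $R$ ranges over Borel readouts. Conditional expectation attains the minimum, and any class of universal approximators approaches it. We say that the reservoir *forecasts exactly* if $\mathcal E=0$.

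### 2.2 Preliminaries

We make two standing assumptions.

**Assumption 1.** The diffeomorphism $\phi$ is $C^2$, and $\mu$ is ergodic with Kolmogorov–Sinai entropy $h>0$.

**Assumption 2.** The eigenvalues of $A$ satisfy $0<|\lambda_i|<1$, and $W,AW,\dots,A^{n-1}W$ span $\mathbb R^n$.

Almost every stable pair $(A,W)$ satisfies Assumption 2. The *forgetting rates* are $\chi_i=-\log|\lambda_i|$, ordered so that $\chi_1\le\dots\le\chi_n$.

**Definition 1 (Observability).** The function $\omega$ is *observable* if each of the maps $x\mapsto(\omega(\phi^{-k}x))_{k\ge0}$ and $x\mapsto(\omega(\phi^kx))_{k\ge1}$ is injective on a set of full measure.

**Definition 2 (Almost every observation).** Fix any integer $\kappa>m+1$. Let $\zeta$ be the centered Gaussian field whose Cameron–Martin space is the Sobolev space $H^\kappa(M)$. A property holds for *almost every observation* if, for each $\omega_0\in C^1(M)$ and each $\sigma>0$, it holds almost surely for $\omega=\omega_0+\sigma\zeta$.

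The field $\zeta$ is $C^r$ when $\kappa>m+r$. Since $\kappa$ is arbitrary, our conclusions hold on a prevalent subset of $C^r(M)$ for each finite $r\ge1$, in the sense of Hunt, Sauer, and Yorke (1992).

**Definition 3 (Driven dimension).** For $a>0$, define the metric
$$d_a(x,y)=\sup_{k\ge0}e^{-ak}d(x_k,y_k),$$
and set
$$D(a)=\liminf_{r\to0}\frac{\log\mu\{y:d_a(x,y)\le r\}}{\log r}.$$
This value is the same for almost every $x$, because $\phi$ is ergodic and bi-Lipschitz for $d_a$. The *driven dimension* of the reservoir is
$$\mathcal D=\inf_{a>0}\Big\{D(a)+\sum_{i=1}^n\Big(1-\frac{\chi_i}{a}\Big)^{+}\Big\}.\tag{2}$$

Thus $D(a)$ is the dimension of the set of histories when the past is discounted at rate $a$. The sum accounts for modes that forget more slowly than $a$.

The next two lemmas are known. Let $B_K(x,r)=\{y:d(x_k,y_k)\le r\text{ for }0\le k\le K\}$.

**Lemma 1 (Local entropy).** *For almost every $x$, the following hold.*

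*(a) (Brin and Katok 1983.) The lower and upper limits of $-\frac1K\log\mu(B_K(x,r))$ as $K\to\infty$ both tend to $h$ as $r\to0$.*

*(b) (Ben Ovadia and Rodriguez-Hertz 2024.) $\lim_{\eta\to0}\limsup_{K\to\infty}-\frac1K\log\mu(B_K(x,e^{-\eta K}))=h$.*

Write $\mathbb R^m$ as a product of Euclidean factors, one for each distinct Lyapunov exponent $\beta_j$ of $\phi^{-1}$, with dimension equal to its multiplicity. Give the product the maximum norm.

**Lemma 2 (Pesin's charts; see Ledrappier and Young 1985, §2).** *Let $\theta>0$. On an invariant set of full measure there are a measurable function $\ell\ge1$ with $\ell(x_{\pm1})\le e^\theta\ell(x)$, and coordinates $v_x(y)\in\mathbb R^m$ defined for $d(x,y)\le1/\ell(x)$, such that*
$$d(x,y)\le|v_x(y)|\le\ell(x)d(x,y),\qquad |v_{x_1}(y_1)-S_xv_x(y)|\le\theta|v_x(y)|$$
*wherever these are defined. The linear map $S_x$ is block diagonal, and its $j$th block multiplies lengths by factors in $[e^{\beta_j-\theta},e^{\beta_j+\theta}]$.*

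## 3 Prior Work

The simplest reservoir stores the last $n$ inputs. Typically, $2m+1$ such delays embed the system (Takens 1981). Any number exceeding the dimension of $\mu$ gives injectivity almost everywhere (Barański, Gutman, and Śpiewak 2020).

For nonlinear networks, Hart, Hook, and Dawes (2020) proved embedding with positive probability when $\|A\|\,\|D\phi^{-1}\|_\infty<1$. Hart (2025) treated generic reservoir maps with $C^1$ synchronizations. The closest result to ours is due to Grigoryeva, Hart, and Ortega (2023). They show that random linear reservoirs with $2m+1$ neurons give embeddings for generic observations, under hypotheses that include $f\in C^2$. Our Theorem 2 shows that no neuron count depending only on $m$ works for all stable reservoirs.

Observer theory gives injectivity for a fixed observation and almost every choice of sufficiently fast eigenvalues (Andrieu and Praly 2006; Brivadis, Andrieu, and Serres 2019). Those proofs use a device of Coron (1994), which treats a multiple zero as a simple zero of a derivative. We use it in Theorem 1, together with the Fubini argument of Barański, Gutman, and Śpiewak.

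For slow filters, Badii et al. (1988) used the Kaplan–Yorke conjecture to predict how filtering raises the dimension of a chaotic signal. J. D. Hart (2024) found numerically that slow forgetting harms attractor reconstruction by reservoirs. The dimension prediction has been proved for particular drivers, including toral automorphisms (Kaplan, Mallet-Paret, and Yorke 1984) and baker's maps (Gröger and Hunt 2013). We know of no earlier sharp criterion for forecasting in this regime.

Our lower bounds follow the potential-theoretic method of Falconer (1988), Sauer and Yorke (1997), and Jordan, Pollicott, and Simon (2007). The main new estimate is Lemma 7, which obtains the nondegeneracy that this method needs from positive entropy alone.

## 4 Results

We first reduce forecasting to invertibility. If $f$ is invertible, then $\omega\circ\phi\circ f^{-1}$ is an exact readout, as Grigoryeva, Hart, and Ortega (2023) observe. In the other direction, an exact readout can be fed back into the reservoir to generate all future observations.

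**Proposition 1.** *Let $\omega$ be observable. The reservoir forecasts exactly if and only if $f$ is injective on a set of full measure.*

We treat random weights and fixed weights in turn, and then evaluate the threshold. All proofs are in the Appendix.

### 4.1 Theory for Random Weights

In applications, the observation is given and only the weights are sampled. The first theorem needs no perturbation of the observation.

> **Theorem 1.** *Let $\omega$ be Lipschitz and observable. For Lebesgue-almost every stable pair $(A,W)$ with $n>\mathcal D$, the reservoir forecasts exactly.*

Two histories give the same state only if every eigenvalue of $A$ is a zero of the power series formed from their difference. Locally, these zeros are Hölder functions of the history. When $n>\mathcal D$, they sweep out a null set of spectra.

### 4.2 Theory for Fixed Weights

The second theorem shows that the threshold is sharp for each individual reservoir, including structured ones.

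> **Theorem 2 (Forecasting Threshold).** *Fix $(A,W)$. Almost every observation is observable and has the following properties.*
>
> *(i) If $n>\mathcal D$, then $\mathcal E=0$.*
>
> *(ii) If $n<\mathcal D$, then $\mathcal E>0$. Moreover, $f$ is not injective on any set of positive measure.*
>
> *(iii) The law $f_*\mu$ of the reservoir state has Hausdorff dimension $\min\{n,\mathcal D\}$.*

Here the dimension of a measure is the least dimension of a set of full measure. The theorem requires neither uniform hyperbolicity nor mixing.

### 4.3 The Threshold in Terms of Entropy

Let $\bar d\le m$ be the almost sure value of $\limsup_{r\to0}\log\mu\{y:d(x,y)\le r\}/\log r$.

> **Theorem 3.** *For every $a>0$,*
> $$\frac ha\le D(a)\le\frac ha+\bar d .$$
> *If $m=2$ and $\phi$ has Lyapunov exponents $\beta_u>0>-\beta_s$, then*
> $$D(a)=\frac h{\beta_u}+\frac h{\min\{a,\beta_s\}} .$$

On a surface these signs are automatic, since Ruelle's (1978) inequality gives $h\le\min\{\beta_u,\beta_s\}$. For large $a$, the last identity is the dimension formula of Young (1982), whose argument we adapt.

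**Corollary 1.**

*(a) If $\chi_1+\dots+\chi_n<h$, then $n<\mathcal D$.*

*(b) If $\chi_1+\dots+\chi_{n-q}>h$ for an integer $q$ with $\bar d\le q<n$, then $n>\mathcal D$.*

*(c) If all rates equal $\chi$, then $n>D(\chi)$ implies $n>\mathcal D$, and $n<D(\chi)$ implies $n<\mathcal D$.*

For a Sinai–Ruelle–Bowen measure on a surface, $h=\beta_u\le\beta_s$. Theorem 3 then gives
$$\mathcal D=\min_{a>0}\Big\{1+\frac{\beta_u}a+\Big(1-\frac{\beta_s}a\Big)^++\sum_i\Big(1-\frac{\chi_i}a\Big)^+\Big\}.$$
Indeed, this objective agrees with that of (2) for $a\le\beta_s$, and both are nondecreasing afterwards.

Sort $\beta_s,\chi_1,\dots,\chi_n$ as $r_1\le r_2\le\cdots$, and let $j\ge0$ be largest with $r_1+\dots+r_j<\beta_u$. The objective is convex and piecewise linear in $1/a$, with minimum
$$1+j+\frac{\beta_u-r_1-\dots-r_j}{r_{j+1}} .$$
This is the Kaplan–Yorke dimension of the system coupled to the reservoir. For these measures, Theorem 2(iii) therefore confirms the prediction of Badii et al. for the reservoir state, with the necessary cap at $n$.

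## 5 Example

Consider the cat map $\begin{pmatrix}2&1\\1&1\end{pmatrix}$ on the two-dimensional torus with Lebesgue measure. Here $h=\beta_u=\beta_s=\log\frac{3+\sqrt5}2$. Let $A$ be $\rho$ times a cyclic shift, and let $W$ be the first coordinate vector.

All rates equal $\chi=\log(1/\rho)$. For $\chi\le h$, Theorem 3 gives $D(\chi)=1+h/\chi$. Theorem 2 and Corollary 1(c) yield the following values for almost every observation.

| Spectral radius $\rho$ | $D(\chi)$ | Fewest neurons for exact forecasting |
|---|---|---|
| 0.5 | 2.39 | 3 |
| 0.9 | 10.13 | 11 |
| 0.99 | 96.76 | 97 |
| 0.999 | 962.94 | 963 |

The count $2m+1$ would suggest five neurons in every row.

## 6 Discussion

The restriction to almost every observation in Theorem 2(ii) cannot be removed. Write $\det(I-zA)=\sum_jp_jz^j$ and take $\omega=\sum_jp_j\,\omega_0\circ\phi^{-j}$. By the Cayley–Hamilton theorem, $f$ is then an invertible linear image of $n$ delays of $\omega_0$. For typical $\omega_0$ and $n>m$, this reservoir forecasts exactly, however slowly it forgets.

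Our results concern linear recurrences with noiseless scalar input. We do not decide the critical case $n=\mathcal D$, and we give no numerical lower bound on a positive $\mathcal E$. For $m\ge3$ the threshold (2) is still exact, but Theorem 3 evaluates $D(a)$ only to within $\bar d$.

For nonlinear reservoirs, the natural candidate threshold replaces the $\chi_i$ by the contraction rates of the driven network. Proving it would require a version of Lemma 7 in which the contracting directions themselves depend on the observation.

## References

Andrieu, V.; and Praly, L. 2006. On the existence of a Kazantzis–Kravaris/Luenberger observer. *SIAM J. Control Optim.* 45.

Badii, R.; Broggi, G.; Derighetti, B.; Ravani, M.; Ciliberto, S.; Politi, A.; and Rubio, M. A. 1988. Dimension increase in filtered chaotic signals. *Phys. Rev. Lett.* 60.

Barański, K.; Gutman, Y.; and Śpiewak, A. 2020. A probabilistic Takens theorem. *Nonlinearity* 33.

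Ben Ovadia, S.; and Rodriguez-Hertz, F. 2024. Neutralized local entropy and dimension bounds for invariant measures. *Int. Math. Res. Not.*

Brin, M.; and Katok, A. 1983. On local entropy. In *Geometric Dynamics*, Lecture Notes in Math. 1007.

Brivadis, L.; Andrieu, V.; and Serres, U. 2019. Luenberger observers for discrete-time nonlinear systems. *IEEE Conference on Decision and Control*.

Coron, J.-M. 1994. On the stabilization of controllable and observable systems by an output feedback law. *Math. Control Signals Systems* 7.

Falconer, K. J. 1988. The Hausdorff dimension of self-affine fractals. *Math. Proc. Cambridge Philos. Soc.* 103.

Grigoryeva, L.; Hart, A.; and Ortega, J.-P. 2023. Learning strange attractors with reservoir systems. *Nonlinearity* 36.

Gröger, M.; and Hunt, B. R. 2013. Coupled skinny baker's maps and the Kaplan–Yorke conjecture. *Nonlinearity* 26.

Hart, A. G. 2025. Generic and isometric embeddings in reservoir computers. arXiv:2508.21522.

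Hart, A. G.; Hook, J. L.; and Dawes, J. H. P. 2020. Embedding and approximation theorems for echo state networks. *Neural Networks* 128.

Hart, J. D. 2024. Attractor reconstruction with reservoir computers: The effect of the reservoir's conditional Lyapunov exponents on faithful attractor reconstruction. *Chaos* 34.

Hunt, B. R.; Sauer, T.; and Yorke, J. A. 1992. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.

Jordan, T.; Pollicott, M.; and Simon, K. 2007. Hausdorff dimension for randomly perturbed self affine attractors. *Comm. Math. Phys.* 270.

Kaplan, J. L.; Mallet-Paret, J.; and Yorke, J. A. 1984. The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems* 4.

Ledrappier, F.; and Young, L.-S. 1985. The metric entropy of diffeomorphisms, Part I. *Ann. of Math.* 122.

Lu, Z.; Hunt, B. R.; and Ott, E. 2018. Attractor reconstruction by machine learning. *Chaos* 28.

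Ornstein, D. S.; and Weiss, B. 1993. Entropy and data compression schemes. *IEEE Trans. Inform. Theory* 39.

Orvieto, A.; Smith, S. L.; Gu, A.; Fernando, A.; Gulcehre, C.; Pascanu, R.; and De, S. 2023. Resurrecting recurrent neural networks for long sequences. *ICML*.

Rodan, A.; and Tiňo, P. 2011. Minimum complexity echo state network. *IEEE Trans. Neural Networks* 22.

Ruelle, D. 1978. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.* 9.

Sauer, T. D.; and Yorke, J. A. 1997. Are the dimensions of a set and its image equal under typical smooth functions? *Ergodic Theory Dynam. Systems* 17.

Takens, F. 1981. Detecting strange attractors in turbulence. In *Dynamical Systems and Turbulence*, Lecture Notes in Math. 898.

Young, L.-S. 1982. Dimension, entropy and Lyapunov exponents. *Ergodic Theory Dynam. Systems* 2.

## Appendix: Proofs

### A.1 Basic Estimates

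Let $L\ge2$ be a Lipschitz constant for both $\phi$ and $\phi^{-1}$. For a pair $x,y$, write $\delta_k=d(x_k,y_k)$. The letters $c,C$ denote positive constants that may change from line to line.

After a real change of basis, $A$ is block diagonal with one block for each eigenvalue modulus, and coordinate $i$ lies in the block of modulus $e^{-\chi_i}$. For every row vector $p$ and $k\ge0$,
$$|(A^kW)_i|\le C(k+1)^ne^{-\chi_ik},\qquad |pA^k|\ge c(k+1)^{-n}e^{-\chi_ik}|p_i|.\tag{3}$$
Since $\delta_k\le\min\{1,e^{ak}d_a(x,y)\}$, we have
$$\delta_k\le e^{\alpha ak}d_a(x,y)^\alpha\qquad(0<\alpha\le1).\tag{4}$$
Summing the series (1) therefore gives
$$|f_i(x)-f_i(y)|\le C\operatorname{Lip}(\omega)\,d_a(x,y)^{\alpha_i}\quad\text{whenever }0<\alpha_i<\min\{1,\chi_i/a\}.\tag{5}$$
We will also use (2) in the form
$$\mathcal D-n=\inf_{a>0}\Big\{D(a)-\sum_i\min\{1,\chi_i/a\}\Big\}.\tag{6}$$
In particular, if $n>\mathcal D$, we can choose $a$ and the exponents in (5) so that $\sum_i\alpha_i>D(a)$.

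**Lemma 3.**

*(a) $D(a)$ is nonincreasing, $aD(a)$ is nondecreasing, and $D(a)\ge h/a$. For $a\ge\log L$, $D(a)=D(\log L)\le m$. Hence $D$ is finite, continuous, and at least $h/\log L$.*

*(b) Every set of positive measure has $d_a$-Hausdorff dimension at least $D(a)$. There is a $\sigma$-compact set $X$ of full measure, without periodic points, whose $d_a$-Hausdorff dimension is at most $D(a)$ for every $a$.*

*Proof.* (a) The metric $d_a$ is nonincreasing in $a$ and equals $d$ for $a\ge\log L$. By (4), $d_{\alpha a}\le d_a^\alpha$, so $D(a)\ge\alpha D(\alpha a)$. The $d_a$-ball of radius $re^{-aK}$ about $x$ lies in $B_K(x,r)$, so Lemma 1(a) gives $D(a)\ge h/a$.

(b) The first claim is the mass distribution principle. If $s>D(a)$, almost every point is the center of arbitrarily small $d_a$-balls of radius $r$ and measure at least $r^s$. By the $5r$-covering lemma, these points form a set of finite $s$-dimensional Hausdorff measure. Intersect these sets over rational $a$ and $s>D(a)$. Monotonicity and continuity extend the dimension bound to all $a$. Periodic points form a null set, since $\mu$ is ergodic and $h>0$. Remove them and pass to a $\sigma$-compact subset of full measure. ∎

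**Lemma 4.** *Let $Z$ be a metric space. If the coordinates of $F:Z\to\mathbb R^n$ are Hölder with exponents $\alpha_i\in(0,1]$, then $\dim_HF(Z)\le\dim_HZ+\sum_i(1-\alpha_i)$. In particular, $F(Z)$ is Lebesgue null if $\sum_i\alpha_i>\dim_HZ$.*

*Proof.* A set of diameter at most $r\le1$ maps into a box with sides $Cr^{\alpha_i}$. This box is covered by $Cr^{-\sum_i(1-\alpha_i)}$ cubes of side $r$. Apply this to each member of a cover of $Z$. ∎

### A.2 Proof of Proposition 1

If $f$ is injective on a Borel set of full measure, its inverse there is Borel by the Lusin–Souslin theorem. Then $R=\omega\circ\phi\circ f^{-1}$ has zero error.

Conversely, suppose $R\circ f=\omega\circ\phi$ almost everywhere. On an invariant set of full measure, (1) gives $f(\phi x)=Af(x)+WR(f(x))$. By induction, $f(x)$ determines $\omega(\phi^kx)$ for all $k\ge1$. By observability, it determines $x$ on a set of full measure. ∎

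### A.3 Proof of Theorem 1

**Theorem.** *For observable Lipschitz $\omega$, almost every stable $(A,W)$ with $n>\mathcal D$ forecasts exactly.*

*Proof.* Shrink $X$ so that past observations distinguish its points. Fix $x\in X$. For $y\in X\setminus\{x\}$, the function
$$g_y(z)=\sum_{k\ge0}z^k\big(\omega(x_k)-\omega(y_k)\big)$$
is holomorphic in the unit disc and not identically zero. We have $f(x)-f(y)=g_y(A)W$. If this vanishes, then $g_y(A)=0$ by Assumption 2, so $g_y$ vanishes at every eigenvalue.

Almost every $A$ has distinct eigenvalues. Encode its spectrum as a point $\lambda\in\mathbb R^n$ by listing the real eigenvalues, followed by the real and imaginary parts of those in the upper half-plane. We treat each possible number of real eigenvalues separately. Locally, $A\mapsto\lambda$ is a smooth submersion, so null sets of spectra correspond to null sets of matrices.

Call $(\lambda,y)$ *bad* if $n>\mathcal D$ for the spectrum $\lambda$, $y\in X\setminus\{x\}$, and $g_y$ vanishes at each eigenvalue $\lambda_i$. To a bad pair attach the following data:

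- rational $a$ and $\alpha_i$ as in (5), with $\sum_i\alpha_i>D(a)$ and equal exponents for conjugate eigenvalues;
- integers $j_i\ge0$ such that $\lambda_i$ is a simple zero of the derivative $g_y^{(j_i)}$;
- discs $U_i\ni\lambda_i$ with rational centers and radii, and an integer $Q$, such that $e^{a\alpha_i}\sup_{U_i}|z|<1$ and
$$|z-z'|\le Q\,|g_y^{(j_i)}(z)-g_y^{(j_i)}(z')|\qquad(z,z'\in U_i).$$

There are countably many possible data. If bad pairs $(\lambda,y)$ and $(\lambda',y')$ share their data, then
$$|\lambda_i-\lambda_i'|\le Q|g_y^{(j_i)}(\lambda_i')|=Q\big|g_y^{(j_i)}(\lambda_i')-g_{y'}^{(j_i)}(\lambda_i')\big|\le C\,d_a(y,y')^{\alpha_i}.$$
The last step applies (4) term by term. Thus, for fixed data, $\lambda$ is a function of $y$ with Hölder exponents $\alpha_i$. By Lemmas 3(b) and 4, its range is null.

For each $x\in X$, the spectra that occur in bad pairs therefore form a null set. The corresponding set of pairs $(x,\lambda)$ is $\sigma$-compact, so Fubini's theorem applies. For almost every $\lambda$ with $n>\mathcal D$, almost every $x\in X$ shares its reservoir state with no other point of $X$. Proposition 1 completes the proof. ∎

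### A.4 Proof of Theorem 2

**Theorem.** *Fix $(A,W)$. Almost every observation is observable and satisfies: (i) $\mathcal E=0$ if $n>\mathcal D$; (ii) $\mathcal E>0$, and $f$ is injective on no set of positive measure, if $n<\mathcal D$; (iii) $\dim_Hf_*\mu=\min\{n,\mathcal D\}$.*

After rescaling, we may take $\omega=\omega_0+\zeta$. For a bounded linear functional $\Lambda$ on $C(M)$, the variable $\Lambda(\omega)$ is Gaussian. Its standard deviation is the norm of $\Lambda$ on $H^\kappa$. Hence, for smooth $g\ne0$,
$$\operatorname{sd}\Lambda(\omega)\ge c\,|\Lambda(g)|\,/\,\|g\|_{C^\kappa}.\tag{7}$$

#### Observability and part (i)

**Lemma 5.** *Let $F(x)=\sum_{k\ge0}b_k\omega(x_k)$, where the vectors $b_k$ are absolutely summable and span $\mathbb R^q$. Suppose $|F_i(x)-F_i(y)|\le C\operatorname{Lip}(\omega)d_a(x,y)^{\alpha_i}$ with $\sum_i\alpha_i>D(a)$. Then, almost surely, $F$ is injective on a set of full measure.*

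*Proof.* We first show that $F(x)-F(y)$ has nonsingular covariance for distinct $x,y\in X$. Given $p\ne0$, let $k$ be the first index with $pb_k\ne0$. Either $x_k\notin\{y_j:j\ge k\}$ or $y_k\notin\{x_j:j\ge k\}$, since otherwise $x$ would be periodic. The functional $g\mapsto\sum_jpb_j\,(g(x_j)-g(y_j))$ is therefore a signed measure with a nonzero atom. By (7), $p(F(x)-F(y))$ has positive variance.

Fix $x\in X$ and an integer $Q$. Let $Y$ be the set of $y\in X$ for which this covariance has determinant at least $1/Q$. Take $U\subset Y$ of $d_a$-diameter at most $r$, and fix $y_U\in U$. If $\operatorname{Lip}(\omega)\le Q$ and $F(y)=F(x)$ for some $y\in U$, then $F(x)-F(y_U)$ lies in a fixed box of volume $Cr^{\sum_i\alpha_i}$. Its density is bounded uniformly over $Y$, so this event has probability at most $Cr^{\sum_i\alpha_i}$.

By Lemma 3(b), these bounds have arbitrarily small sum over suitable covers of $Y$. Taking the union over $Q$, we find that almost surely no $y\in X\setminus\{x\}$ satisfies $F(y)=F(x)$. The pairs $(x,\omega)$ admitting such a $y$ form an $F_\sigma$ set, and Fubini's theorem finishes the proof. ∎

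Apply Lemma 5 to $F(x)=(\omega(x_0),\dots,\omega(x_m))$, with $a=\log L$ and all $\alpha_i=1$. Then do the same with $\phi$ replaced by $\phi^{-1}$. This proves observability. If $n>\mathcal D$, the lemma also applies to $f$, by (5) and (6). Proposition 1 gives (i).

#### A lower bound on the covariance

Positive entropy prevents very close returns. The proof is a compression argument in the spirit of Ornstein and Weiss (1993).

**Lemma 6.** *Let $\varepsilon>0$. For almost every $x$ and all sufficiently large $N$, the points $x_0,\dots,x_N$ are pairwise at least $e^{-\varepsilon N}$ apart.*

*Proof.* Put $\tau=\varepsilon/(2\log L)$ and choose $\eta>0$ with $2\eta<\tau(h-\eta)$. Lemma 1(a) provides a set $G$ of measure arbitrarily close to one, and constants $r,C$, such that for all $x\in G$ and $K\ge0$,
$$\mu(B_K(x,r/2))\ge C^{-1}e^{-(h+\eta)K},\qquad\mu(B_K(x,4r))\le Ce^{-(h-\eta)K}.$$
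By the first bound and a maximal packing, $G$ is covered by at most $Ce^{(h+\eta)j}$ sets of the form $B_j(\cdot,r)$.

For $0\le i<j\le N$, let $G_{ijN}=\{x\in G:d(x_i,x_j)<e^{-\varepsilon N}\}$. On this set, $d(x_{i+t},x_{j+t})\le e^{-\varepsilon N/2}$ for $0\le t\le\tau N$. Given $j<k\le j+\tau N$, subtract $j-i$ repeatedly from $k$ until reaching an index $k'\le j$. For large $N$,
$$d(x_k,x_{k'})\le\tau Ne^{-\varepsilon N/2}\le r .$$
The index $k'$ does not depend on $x$. Thus two points of $G_{ijN}$ in the same member of the cover stay within $4r$ of each other up to time $j+\lfloor\tau N\rfloor$. It follows that
$$\mu(G_{ijN})\le Ce^{(h+\eta)j-(h-\eta)(j+\tau N)}\le Ce^{(2\eta-\tau(h-\eta))N}.$$
This is summable over $i<j\le N$ and $N$. Apply the Borel–Cantelli lemma and let $\mu(G)\to1$. ∎

**Lemma 7.** *Let $0<\varepsilon<1$. Almost all of $M$ is covered by countably many Borel sets $E$ such that, for distinct $x,y\in E$ and every row vector $p$,*
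$$\operatorname{Var}\big[p(f(x)-f(y))\big]\ge d(x,y)^{2\varepsilon}\sum_ip_i^2\,d_{\chi_i}(x,y)^2 .$$

*Proof.* Set $b=1+\log(L\|A^{-1}\|)/\chi_1$. For a pair $x\ne y$, put
$$T=\log(1/\delta_0),\qquad N=\lceil4bT/\chi_1\rceil,\qquad r=e^{-\varepsilon T/(2\kappa)},\qquad r'=\frac r{10L^n}.$$
Apply Lemma 6 with a sufficiently small exponent. Take the sets on which it holds from a fixed index onward, and cut them into pieces $E$ of small diameter. For distinct $x,y\in E$, we may then assume that $T$ is as large as needed, that $x_0,\dots,x_{N+n}$ are pairwise at least $r$ apart, and that the same holds for $y_0,\dots,y_{N+n}$.

Let $\Lambda(g)=\sum_{j\ge0}pA^jW\,(g(x_j)-g(y_j))$. We claim that
$$\operatorname{sd}\Lambda(\omega)\ge ce^{-\varepsilon T/2}\,\delta_k|pA^k|\qquad\text{for }0\le k\le T/\chi_1.\tag{8}$$
Fix such a $k$. For each $0\le t<n$ we construct a smooth $g_t$, supported near $x_{k+t}$, with $|g_t|\le1$ and $\|g_t\|_{C^\kappa}\le Cr^{-\kappa}$. In each case, $\Lambda(g_t)$ consists of a stated main term and terms with index greater than $N$.

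*Case 1: $d(x_k,y_j)>r'$ for all $0\le j\le N$.* For $t\le j\le N$, we have $d(x_{k+t},y_j)>L^{-n}r'$. For $j<t$, the point $y_j$ is within $L^ne^{-T}$ of $x_j$, so it is at least $r/2$ from $x_{k+t}$. Let $g_t$ be a bump of radius $L^{-n}r'$ with $g_t(x_{k+t})=1$. The main term is $pA^kA^tW$.

*Case 2: $d(x_k,y_j)\le r'$ for some $0\le j\le N$ with $j\ne k$.* Then $d(x_{k+t},y_{j+t})\le r/10$. Let $g_t$ equal one within distance $r/10$ of $x_{k+t}$ and vanish beyond distance $r/2$. By separation, the main term is $p(A^k-A^j)A^tW$. The matrices $A^l$ and $(I-A^l)^{-1}$ are bounded uniformly over $l\ge1$, so
$$|p(A^k-A^j)|\ge c|pA^{\min\{j,k\}}|\ge c|pA^k| .$$

*Case 3: $d(x_k,y_k)\le r'$.* Multiply the bump of Case 2 by the linear function, in normal coordinates at $x_{k+t}$, whose unit gradient points toward $y_{k+t}$. The main term is $-\delta_{k+t}\,pA^kA^tW$, and $\delta_{k+t}\ge L^{-n}\delta_k$.

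Assumption 2 gives $\max_{t<n}|uA^tW|\ge c|u|$ for every row vector $u$. In every case, some $t$ therefore has a main term of size at least $c\delta_k|pA^k|$. Also,
$$\delta_k|pA^k|\ge e^{-T}(L\|A^{-1}\|)^{-k}|p|\ge e^{-bT}|p| .$$
By (3), the terms with index greater than $N$ total at most $C|p|e^{-\chi_1N/2}\le C|p|e^{-2bT}$. For large $T$, this is less than half the main term. Now (7) proves (8), since $r^\kappa=e^{-\varepsilon T/2}$.

The supremum defining $d_{\chi_i}(x,y)$ is attained at some $k\le T/\chi_1$, because later terms are smaller than $\delta_0$. At this $k$, (8) and (3) give, for large $T$,
$$\operatorname{sd}\Lambda(\omega)\ge ce^{-\varepsilon T/2}(k+1)^{-n}|p_i|\,d_{\chi_i}(x,y)\ge\sqrt n\,e^{-\varepsilon T}|p_i|\,d_{\chi_i}(x,y).$$
Square and average over $i$. ∎

#### An energy estimate

The next lemma controls $d_a$ through the initial distance and the time for which two orbits stay close.

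**Lemma 8.** *Let $\eta>0$, and let $a>0$ not be a Lyapunov exponent of $\phi^{-1}$. There is a measurable, almost everywhere finite $C(x)$ such that, whenever $\delta_k\le e^{-\eta K}$ for $0\le k\le K$,*
$$d_a(x,y)\le C(x)\max\{\delta_0,e^{-aK}\}.$$

*Proof.* Use Lemma 2 with a small $\theta<\eta$. We may assume $e^{-\eta K}\le e^{-\theta K}/\ell(x)$, since the finitely many other $K$ are handled by enlarging $C(x)$. Then $v_k=v_{x_k}(y_k)$ is defined and $|v_k|\le1$ for $0\le k\le K$.

Split $v_k=(v_k^+,v_k^-)$ according to whether the exponents exceed $a$. For small $\theta$, Lemma 2 gives two facts. First, $|v_{k+1}^-|\le e^a|v_k|$. Second, if $|v_k|=|v_k^+|\ne0$, then $|v_{k+1}|>e^a|v_k|$.

Put $u_k=e^{-ak}|v_k|$. If $u_{k+1}>u_k$, the first fact forces $|v_{k+1}|=|v_{k+1}^+|$. The second then gives $u_{k+2}>u_{k+1}$, provided $k+2\le K$. So $u_k$ attains its maximum at an endpoint, and for $k\le K$,
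$$e^{-ak}\delta_k\le\max\{u_0,u_K\}\le\max\{\ell(x)\delta_0,e^{-aK}\}.$$
For $k>K$, we have $e^{-ak}\delta_k\le e^{-aK}$. ∎

**Lemma 9.** *Let $0<s\le n$ and $s<\mathcal D$. Put $w_i=\min\{1,(s-i+1)^+\}$, so that $\sum_iw_i=s$. There is $\varepsilon_0\in(0,1)$ such that, for almost every $x$,*
$$\int d(x,y)^{-\varepsilon_0}\prod_id_{\chi_i}(x,y)^{-w_i}\,d\mu(y)<\infty .$$

*Proof.* Write $P(a)=\sum_iw_i\min\{1,\chi_i/a\}$ and $q=\lceil s\rceil$. For $a\le\chi_q$, definition (2) gives
$$P(a)=s-\sum_i(1-\chi_i/a)^+\le D(a)-(\mathcal D-s).$$
For $a>\chi_q$, monotonicity of $aD(a)$ gives
$$P(a)=\frac{\chi_q}aP(\chi_q)\le D(a)-\frac{\chi_q}a(\mathcal D-s).$$
Let $a_1=2\max\{\chi_1,2\log L\}$. We conclude that, for some $\gamma\in(0,1)$,
$$P(a)\le D(a)-\gamma\qquad(0<a\le a_1).\tag{9}$$

Set $\varepsilon_0=\gamma/2$, and choose $\eta\in(0,1/2)$ with $\eta\,(n+1+D(\chi_1/2))<\gamma/4$. Choose a finite set $\mathcal A\subset[\chi_1/2,a_1]$ that contains no Lyapunov exponent of $\phi^{-1}$ and meets $[(1-\eta)a',a']$ for every $a'\in[\chi_1,a_1]$.

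Fix a typical $x$, and allow constants to depend on it. For $y\ne x$, let $T=\lfloor\log(1/\delta_0)\rfloor$. The integrand is bounded where $T$ is bounded, and $\mu$ has no atoms, so only large $T$ matters.

Let $K$ be the largest integer at most $T/\chi_1$ such that $\delta_k\le e^{-\eta T}$ for all $0\le k\le K$. Since $\delta_k\le L^ke^{-T}$, we have $T/K\in[\chi_1,a_1]$ for large $T$. Assign to $y$ a value $a\in\mathcal A$ with $(1-\eta)T\le aK\le T$.

We first bound the integrand. Either $\delta_{K+1}>e^{-\eta T}$ or $K+1>T/\chi_1$. Together with $d_{\chi_i}\ge\delta_0$, each alternative gives
$$d_{\chi_i}(x,y)\ge ce^{-\eta T}\max\{e^{-T},e^{-\chi_iK}\}\ge c\exp\big(-T[\eta+\min\{1,\chi_i/a\}]\big).$$
The integrand is therefore at most $C\exp(T[\varepsilon_0+n\eta+P(a)])$.

We next bound the measure. Since $e^{-\eta T}\le e^{-\eta\chi_1K}$, Lemma 8 gives $d_a(x,y)\le Ce^{-(1-\eta)T}$. By the definition of $D(a)$, the points $y$ with given $T$ and $a$ have measure at most $C\exp(-(1-\eta)T[D(a)-\eta])$.

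By (9), the product of the two bounds is at most $Ce^{-\gamma T/4}$. Sum over $a\in\mathcal A$ and $T$. ∎

#### Parts (ii) and (iii)

Take $s$, $w_i$ and $\varepsilon_0$ as in Lemma 9, and apply Lemma 7 with $\varepsilon=\varepsilon_0/(n+1)$. Subdivide the sets $E$ so that the integral of Lemma 9 is bounded on each.

For distinct $x,y\in E$, put $\sigma_i=d(x,y)^\varepsilon d_{\chi_i}(x,y)$. By Lemma 7, $f(x)-f(y)$ has the law of a sum of two independent Gaussian vectors, one of which has covariance $\operatorname{diag}(\sigma_i^2)$. Conditioning on the other gives
$$\mathbb P\big(|f(x)-f(y)|\le r\big)\le\prod_i\min\{1,r/\sigma_i\}\le r^s\prod_i\sigma_i^{-w_i}.$$
Lemma 9 now yields, for all $r>0$,
$$\mathbb E\iint_{E\times E}\frac{\mathbf 1\{|f(x)-f(y)|\le r\}}{d(x,y)^\varepsilon}\,d\mu(x)\,d\mu(y)\le C_E\,r^s.\tag{10}$$

For (ii), take $s=n$, and let $I_E(r)$ be the double integral in (10). By Fatou's lemma, almost surely $\liminf_{r\to0}r^{-n}I_E(r)<\infty$ for each of the countably many $E$.

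Suppose $f$ is injective on a set of positive measure. Then it is injective on a compact set $H$ of positive measure inside some $E$. Partition the bounded set $f(H)$ into at most $Cr^{-n}$ cells of diameter at most $r$. By the Cauchy–Schwarz inequality,
$$(\mu\times\mu)\{(x,y)\in H^2:|f(x)-f(y)|\le r\}\ge c\,r^n\mu(H)^2 .$$
The inverse of $f|_H$ is uniformly continuous, so $d(x,y)\to0$ uniformly over these pairs as $r\to0$. Hence $r^{-n}I_E(r)\to\infty$, a contradiction. Since $\omega$ is almost surely observable, Proposition 1 gives $\mathcal E>0$.

For (iii), take rational $0<s'<s<\min\{n,\mathcal D\}$. Summing (10) over dyadic scales shows that, almost surely, for every $E$,
$$\iint_{E\times E}|f(x)-f(y)|^{-s'}d\mu\,d\mu<\infty .$$
A measure of finite $s'$-energy gives no mass to sets of dimension less than $s'$. Thus $\dim_Hf_*\mu\ge\min\{n,\mathcal D\}$. In the other direction, (5) and Lemmas 3(b) and 4 give $\dim_Hf(X)\le\mathcal D$, and $f(X)\subset\mathbb R^n$. ∎

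### A.5 Proof of Theorem 3

**Theorem.** *We have $h/a\le D(a)\le h/a+\bar d$. On a surface, $D(a)=h/\beta_u+h/\min\{a,\beta_s\}$.*

*Proof.* The general lower bound is in Lemma 3. By continuity, it suffices to prove the general upper bound when $a$ is not a Lyapunov exponent of $\phi^{-1}$.

Fix $\tau>0$. By Lemma 1(b), there are $\eta>0$ and a set $G$ of positive measure on which, uniformly for large $K$,
$$\mu(B_K(x,e^{-2\eta K}))\ge e^{-(h+\tau)K},\qquad\mu\{y:d(x,y)\le e^{-aK}\}\ge e^{-a(\bar d+\tau)K}.$$
We may also assume that $C(x)$ from Lemma 8 is bounded on $G$.

Maximal packings give two covers of $G$, by balls of these two kinds with doubled radii. Their common refinement has at most $e^{(h+\tau+a(\bar d+\tau))K}$ members. Two points of $G$ in one member satisfy $\delta_0\le4e^{-aK}$ and $\delta_k\le e^{-\eta K}$ for $0\le k\le K$. By Lemma 8, their $d_a$-distance is at most $Ce^{-aK}$. So $G$ has $d_a$-dimension at most $(h+\tau)/a+\bar d+\tau$. Apply Lemma 3(b) and let $\tau\to0$.

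Now let $m=2$, let $a>0$ be arbitrary, and put $b=\min\{a,\beta_s\}$. Fix a small $\tau>0$. We use $x_k$, $\delta_k$ and $v_k=v_{x_k}(y_k)$ for indices of both signs. For small enough $\theta$, Lemma 2 gives the following while the orbit of $y$ stays in the charts.

1. The norm $|v_k|$ grows by a factor of at most $e^{(1+\tau)\beta_s}$ per step as $k$ increases, and at most $e^{(1+\tau)\beta_u}$ per step as $k$ decreases.
2. If the coordinate expanded by $\phi^{-1}$ is the larger one, it remains so as $k$ increases and grows by at least $e^{(1-\tau)\beta_s}$ per step. Otherwise, the other coordinate remains the larger one as $k$ decreases and grows by at least $e^{(1-\tau)\beta_u}$ per step.

We also use a consequence of Birkhoff's theorem. If $\mu(G)>0$, then for almost every $x$ and all large $J$, each of $[(1-\tau)J,J]$ and $[J,(1+\tau)J]$ contains an integer $j$ with $x_{-j}\in G$.

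*Lower bound.* By Lemma 1(a), choose $r>0$ and a set $G$ of positive measure on which $\mu(B_N(\cdot,r))\le Ce^{-(h-\tau)N}$ for all $N$. Put
$$J=(1-2\tau)T/\beta_u,\qquad K=\lfloor(1-2\tau)T/b\rfloor .$$
For large $T$, the condition $d_a(x,y)\le e^{-T}$ implies
$$\delta_k\le\ell(x)e^{-\tau T}\le r\qquad(-J\le k\le K).$$
When $k\ge0$ and $b=a$, this follows from the definition of $d_a$. In the other cases it follows from fact 1 by induction. The induction stays in the charts because, for small $\theta$, their radii are at least $e^{-\theta|k|}/\ell(x)>L\ell(x)e^{-\tau T}$.

Choose $j\in[(1-\tau)J,J]$ with $x_{-j}\in G$. Then $y_{-j}\in B_{j+K}(x_{-j},r)$, so invariance of $\mu$ gives
$$\mu\{y:d_a(x,y)\le e^{-T}\}\le Ce^{-(h-\tau)(j+K)}.$$
Letting $T\to\infty$ and then $\tau\to0$ proves $D(a)\ge h/\beta_u+h/b$.

*Upper bound.* By Lemma 1(b), choose $\eta>0$ and a set $G$ of positive measure on which $\mu(B_N(\cdot,e^{-\eta N}))\ge e^{-(h+\tau)N}$ uniformly for large $N$. Take $\theta<\eta$. Put $J=T/\beta_u$ and $K=\lceil T/b\rceil$. Choose $j\in[J,(1+\tau)J]$ with $x_{-j}\in G$, and let $N=j+K$.

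The points $y$ with $y_{-j}\in B_N(x_{-j},e^{-\eta N})$ have measure at least $e^{-(h+\tau)N}$. For large $T$, their orbits stay in the charts for $-j\le k\le K$, where $|v_k|\le1$. Fact 2 gives
$$\delta_k\le\max\{e^{-(1-\tau)\beta_s(K-k)},\,e^{-(1-\tau)\beta_uJ}\}\qquad(0\le k\le K).$$
For $k>K$, we have $e^{-ak}\delta_k\le e^{-T}$. Hence all these points satisfy $d_a(x,y)\le e^{-(1-\tau)T}$. Letting $T\to\infty$ and then $\tau\to0$ proves $D(a)\le h/\beta_u+h/b$. ∎

### A.6 Proof of Corollary 1

We use (6) and Lemma 3(a) throughout.

(a) Let $u=\sum_i\chi_i/h<1$. For every $a$,
$$\sum_i\min\{1,\chi_i/a\}\le uh/a\le uD(a).$$
Hence $\mathcal D-n\ge(1-u)h/\log L>0$.

(b) At $a=\chi_{n-q}$, Theorem 3 gives
$$\sum_i\min\{1,\chi_i/a\}=q+\frac{\chi_1+\dots+\chi_{n-q}}a>\bar d+\frac ha\ge D(a).$$

(c) If $n>D(\chi)$, take $a=\chi$. If $u=n/D(\chi)<1$, the two monotonicity properties give $n\min\{1,\chi/a\}\le uD(a)$ for every $a$, and we conclude as in (a). ∎
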